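# The Exact Price of Unbiased Mixing in Approximations of Real Time Recurrent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Real Time Recurrent Learning (RTRL) computes untruncated gradients online, but its Jacobian is too large to store. UORO, KF-RTRL, OK and KTP therefore compress the Jacobian after every step, each time without bias. Benzing et al. (2019) found the best single step for the Kronecker-Sum format and pointed to other classes of approximations as the route to less noise. We bound what any format can achieve over any number of steps. For a leaky unit with Gaussian inputs and $b$ bits per Jacobian entry, we determine the least noise exactly in high dimension. It has a phase transition at horizon $\tau=4^b$, beyond which the noise-to-signal ratio is $(2\tau-4^b)/(4^b-1)$. For a standard ReLU network with $2n$ units, every format of $S\le n^3/20$ bits has ratio $\Omega(n\tau/S)-1$, with no ceiling as $\tau$ grows. In contrast, an unbiased Kronecker-Sum of $r$ terms that reuses its randomness has ratio $O(n/r)$ at every horizon. The obstacle at long horizons is thus the requirement that each step be unbiased.

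## 1. Introduction

The appeal of RTRL (Williams & Zipser, 1989) is that it can assign credit over arbitrarily long time spans. Its drawback is that a network with $n$ units has a Jacobian with about $n^3$ entries. Benzing et al. (2019) described a framework that covers the main unbiased remedies. One chooses a compact *format* for the Jacobian. At every step, one *mixes* the propagated estimate with the new term, so that the result is again in the format and has the right expectation.

Their algorithm OK mixes optimally when the format is a sum of $r$ Kronecker products. This guarantee concerns one step and one format. It leaves room for a mixing rule that plans ahead, and for formats built from tensor networks, sparse arrays, stored inputs or learned codebooks. Since RTRL is meant for long dependencies, the main question is whether any of these can stop the noise from outgrowing the signal as the horizon increases.

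We show that none can. Our main result is an exact formula for the best noise in the framework, over all formats and mixing rules, when the new terms are Gaussian. The lower bound holds in every dimension and is attained as the dimension grows. At short horizons it is optimal to requantize at every step. At long horizons it is optimal to ignore most inputs, and the variance is quadratic in the horizon while the signal is only linear.

We then carry the lower bound over to a standard ReLU network with bounded inputs. On this network, OK is optimal up to a constant among all mixing rules for its format. Nevertheless, a simple unbiased estimator outside the framework, with the same format and cost, beats it by an unbounded factor.

The proofs rest on one inequality, which may be useful elsewhere. Adding an independent Gaussian to a random vector of bounded entropy increases its best achievable covariance with a Gaussian by a fixed amount, however large the vector already is.

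## 2. Related Work

UORO (Tallec & Ollivier, 2018) and KF-RTRL (Mujika et al., 2018) mix with random signs. The optimal low-rank step is due to Benzing et al. (2019), and Barnes et al. (2025) gave a simpler sampler. Cooijmans and Martens (2019) showed that the greedy rescaling in UORO is not optimal over time. Liu (2026) found the best growth rate when the matrix of a linear iteration is replaced by independent unbiased low-rank samples. Each of these results fixes the format.

Reusing randomness is a known way to reduce variance. Silver et al. (2022) propagate directional derivatives along chosen parameter directions. Vicol (2023) and Li et al. (2023) keep one perturbation for a whole episode in evolution strategies, and the latter prove this best within a family of such estimators. We show that no choice of format can make up for giving up this reuse.

For a single unbiased compression, the relative variance is at least $1/(4^b-1)$ (Safaryan et al., 2022), which is the value Theorem 1 gives at $T=1$. For repeated compression, stochastic rounding has error bounds of order $\sqrt T$ times the unit roundoff (Connolly et al., 2021; Hallman, 2021). These are upper bounds for floating-point formats.

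Without an unbiasedness constraint, Cuff et al. (2009) and Yang et al. (2016) bound the distortion of Gaussian sums computed along a network. The choice between forwarding and recompressing in Cuff et al. resembles our two regimes. For unrestricted streaming algorithms, Braverman et al. (2020) and Wu et al. (2026) prove memory costs that are logarithmic in the stream length. The penalty we prove is linear in the horizon.

Our potential function is Fernique's (1975) functional. We use the entropy form of Talagrand's transportation inequality from Bai et al. (2020), who apply transportation inequalities to the relay channel. To our knowledge, the growth inequality in Lemma 2 and its use against repeated compression are new.

## 3. RTRL and the Limits of its Approximations

We first formalize the framework, then state the two theorems, and end with a comparison on concrete examples. Norms are Euclidean or Frobenius unless marked otherwise.

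### 3.1 RTRL and Stepwise Unbiased Approximations

Let $h_t=f(x_t,h_{t-1},\theta)$, with $\theta$ fixed and random inputs $x_t$. The Jacobian $G_t=dh_t/d\theta$ satisfies
$$G_t=H_tG_{t-1}+F_t,\qquad G_0=0,$$
where $H_t=\partial h_t/\partial h_{t-1}$ and $F_t=\partial h_t/\partial\theta$.

At step $t$ an approximator draws coins $\omega_t$, independent of the inputs and of all other coins. It outputs a square-integrable function $G'_t$ of $(x_{\le t},\omega_{\le t})$, with $G'_0=0$.

**Definition 1 (stepwise unbiased, memory).** An approximator is *unbiased* if $\mathrm E[G'_t\mid x_{\le t}]=G_t$ for all $t$. It is *stepwise unbiased* if
$$\mathrm E[G'_t\mid x_{\le t},\omega_{<t}]=H_tG'_{t-1}+F_t\quad\text{for all }t.\tag{1}$$
It *uses $S$ bits* if the conditional Shannon entropy satisfies $\mathrm{Ent}(G'_t\mid\omega_{\le t})\le S$ for all $t\le T$.

Equation (1) is what Algorithm 1 of Benzing et al. guarantees when its routines draw fresh coins. It holds for UORO, KF-RTRL, OK and KTP, and it implies unbiasedness.

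The memory model is generous. It covers every format of expected length at most $S$ bits, with any decoder. Past coins are stored for free, and the mixing rule may consult the entire history.

We measure the *relative noise*
$$R_T=\frac{\mathrm E\|G'_T-G_T\|^2}{\mathrm E\|G_T\|^2}.$$
For unbiased approximators, $1+R_T=\mathrm E\|G'_T\|^2/\mathrm E\|G_T\|^2$. Our networks forget at a rate $\gamma\in(0,1]$, and we call $\tau=\min\{T,1/(1-\gamma)\}$ the *horizon*.

### 3.2 The Optimum over All Formats

Consider the leaky unit $h_t=\gamma h_{t-1}+\langle\theta,x_t\rangle$ with independent standard Gaussian inputs $x_t\in\mathbb R^N$. Its Jacobian obeys $G_t=\gamma G_{t-1}+x_t$. The same recursion describes eligibility traces, momentum buffers and running sums.

For $b>0$, put $a=4^b-1$ and $\kappa=1-4^{-b}$. Define $v_0=0$ and $v_t=\varphi(\gamma^2v_{t-1})$, where
$$\varphi(u)=\begin{cases}(u+1)/\kappa,&u\le a,\\[2pt] \big(\sqrt u+1/\sqrt a\big)^2,&u\ge a.\end{cases}$$

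**Theorem 1.** *Consider the leaky unit.*

1. *For all $N$ and $T$, every stepwise unbiased approximator that uses $bN$ bits satisfies $\mathrm E\|G'_T\|^2\ge Nv_T$.*
2. *For every $T$, every $\delta>0$ and all sufficiently large $N$, some such approximator satisfies $\mathrm E\|G'_t\|^2\le(1+\delta)Nv_t$ for all $t\le T$.*

The least relative noise in high dimension is therefore $R^*_T=v_T/\sum_{s=0}^{T-1}\gamma^{2s}-1$.

**Corollary 1.** *If $\gamma=1$, then $1+R^*_T\ge T/(4^b-1)$, and the two sides are asymptotically equal as $T\to\infty$. If $\gamma<1$ and $\tau=1/(1-\gamma)$, then*
$$\lim_{T\to\infty}R_T^*=\begin{cases}\dfrac1{4^b(1-\gamma^2)-1},&\tau\le4^b,\\[10pt]\dfrac{2\tau-4^b}{4^b-1},&\tau\ge4^b.\end{cases}$$

#### 3.2.1 Outline of the Lower Bound

The full proof is in the appendix. The difficulty is that an algorithm may accept extra noise now in order to make its state easier to compress later. One-step variance bounds therefore cannot simply be chained.

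We track instead $\nu(X)=\max\mathrm E\langle X,g\rangle$, where the maximum is over couplings of $X$ with a standard Gaussian $g$. It has three properties.

- Unbiased mixing cannot decrease $\nu$.
- If $X$ has $bN$ bits of entropy, then $\nu(X)^2\le\kappa N\,\mathrm E\|X\|^2$.
- If $X$ has $bN$ bits of entropy, adding a fresh input increases $\nu$ by at least $2^{-b}N$.

The last property holds because $X$ can reveal only $bN$ bits about $g$. The remaining randomness of $g$ is free to be aligned with the new input, at no loss in its covariance with $X$. For $\gamma=1$, the potential of the estimate thus grows like $T$, while that of the true Jacobian grows like $\sqrt T$.

#### 3.2.2 Details of the Optimal Approximator

Fix $b'$ slightly below $b$ and let $M=\lceil2^{b'N}\rceil$. Let $\mu$ be the expected maximum of the first coordinates of $M$ independent uniform unit vectors in $\mathbb R^N$.

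> **Algorithm 1: One step of skip-or-requantize**
>
> **Input:** $G'_{t-1}$ and $x_t$. **Output:** $G'_t$.
>
> 1. Set $u=\gamma^2v_{t-1}$, $\;p=\min\{1,(a+1)/(1+\sqrt{au})\}$ and $\eta=1/(1-p+p\kappa)$.
> 2. With probability $1-p$, return $\eta\gamma G'_{t-1}$.
> 3. Otherwise set $y=\kappa\eta\gamma G'_{t-1}+x_t/p$.
> 4. Draw $M$ uniform unit vectors, and let $e$ be the one maximizing $\langle e,y\rangle$.
> 5. Round $\|y\|$ without bias to an adjacent integer $k$, and return $ke/\mu$.

This algorithm serves only to show that the bound is exact. Its codebook is exponentially large and counts as part of the coins.

### 3.3 Standard Recurrent Networks

In a standard RNN the new term is $F_t=\hat h_t\otimes D_t$, where the row vector $\hat h_t$ concatenates $h_{t-1}$ with the input and $D_t$ is diagonal. This is far from an isotropic Gaussian, but the same obstruction appears.

An *$r$-Kronecker-Sum* is a sum $\sum_{i\le r}u_i\otimes A_i$ with each $u_i$ shaped like $\hat h_t$ and each $A_i$ a square matrix of the size of $D_t$.

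**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge4$ be a power of two, $\gamma\in(0,1]$ and $T\ge1$. There is a ReLU RNN with $2n$ hidden units and $3n$ random inputs in $[-2,2]$, satisfying $\|H_t\cdots H_{s+1}\|_{\rm op}\le\sqrt2\gamma^{t-s}$, on which every stepwise unbiased approximator obeys the following bounds.*

- *(a) If it uses $S\le n^3/20$ bits, then $1+R_T\ge c\,n\tau/S$.*
- *(b) If every $G'_t$ is an $r$-Kronecker-Sum with $r\le n/2$, then $1+R_T\ge c\,\tau/r$.*
- *(c) If every $G'_t$ has matrix rank at most $r\le n/4$, then $1+R_T\ge c\,n\tau/r$.*

*On this network, some stepwise unbiased approximator using $S$ bits has $R_T\le80n\tau/S$, and $r$-OK has $R_T\le160\tau/r$.*

Parts (b) and (c) allow exact real arithmetic. Part (c) covers UORO and $r$-KTP.

### 3.4 Comparison

We compare these bounds with a simple estimator that reuses its coins. Write $G_t=\sum_{i=1}^de_i\otimes A_{t,i}$, where $d$ is the length of $\hat h_t$. Choose a uniformly random set $I$ of $r$ indices once, maintain
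$$A_{t,i}=H_tA_{t-1,i}+\hat h_{t,i}D_t\qquad(i\in I),$$
and output $\frac dr\sum_{i\in I}e_i\otimes A_{t,i}$.

This *frozen* estimator is unbiased, though not stepwise unbiased. It has the format and asymptotic cost of $r$-OK. Its summands are orthogonal, so $R_T=d/r-1$ on every standard RNN and at every horizon.

**Table 1.** Relative noise on the network of Theorem 2, for horizons long enough that the lower bounds exceed 2.

| Approximator | Stepwise unbiased | Relative noise |
|---|---|---|
| Any of matrix rank $r$, such as $r$-KTP | yes | $\Omega(n\tau/r)$ |
| Best $r$-Kronecker-Sum, and $r$-OK | yes | $\Theta(\tau/r)$ |
| Best format of $S$ bits | yes | $\Theta(n\tau/S)$ |
| Frozen $r$-Kronecker-Sum | no | $5n/r-1$ |

*Case 1: equal format.* On this network, planning ahead improves OK by at most a constant factor. Freezing improves it by a factor of order $\tau/n$.

*Case 2: equal memory.* Let $\gamma=1$. The matrices $O_s$ and $B_s$ in equation (6) below have period $n^2$. Each $A_{t,i}$ is therefore determined by at most $n^2$ integers in $[-T,T]$, so the frozen estimator uses $S=rn^2\log_2(2T+1)$ bits. Whenever $S\le n^3/20$, every stepwise unbiased format of this size has a value of $1+R_T$ that is larger by a factor $\Omega(T/(n^2\log T))$.

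*Case 3: exact numbers.* Take the leaky unit with $\gamma=0.999$ and $b=2$, and let $N$ and then $T$ tend to infinity. The best stepwise unbiased approximator has relative noise $1984/15\approx132$. Alternatively, freeze a random fraction $2/\log_41000$ of the coordinates and run Algorithm 1 on them with $\log_41000$ bits each. This uses the same memory and, after rescaling, is unbiased. Its relative noise is $\frac{\log_41000}{2}\cdot\frac{1999}{999}-1\approx4$.

## 4. Conclusions

We determined the least noise of stepwise unbiased approximation for Gaussian increments, over all formats and mixing rules, and proved bounds of the optimal order for a standard ReLU network. A new format can change the coefficient of the horizon in the relative noise. It cannot remove the linear growth unless its size approaches that of the full Jacobian. Removing that growth requires bias, or errors that are correlated across steps.

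Our results concern the Jacobian at one time and at fixed parameters. They do not show that the frozen estimator trains well, since its index set must eventually be redrawn. How to schedule such redraws during learning is a natural next question.

## Appendix A. Proofs

Section A.1 collects the known facts we use, and Section A.2 develops the potential. Theorem 1 and its corollary are proved in Section A.3, and Theorem 2 in Section A.4.

### A.1 Preliminaries

For a square-integrable random vector $X\in\mathbb R^N$, let
$$\nu(X)=\max\mathrm E\langle X,g\rangle,$$
where the maximum is over couplings of $X$ with $g\sim\mathcal N(0,I_N)$. It is attained by an optimal coupling for quadratic cost. Clearly $\nu\ge0$ and $\nu(\gamma X)=\gamma\nu(X)$.

If $Y$ has finite second moment and finite differential entropy $\mathsf h(Y)$ in nats, put
$$\lambda(Y)=e^{\mathsf h(Y)/N}/\sqrt{2\pi e}.$$
Then $\lambda(g)=1$ and $\lambda(\rho Y)=\rho\lambda(Y)$ for $\rho>0$. We use three published facts.

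- **(E1)** $\mathrm{Tr}\,\mathrm{Cov}(Y)\ge N\lambda(Y)^2$.
- **(E2)** $\lambda(Y+Y')^2\ge\lambda(Y)^2+\lambda(Y')^2$ for independent $Y,Y'$.
- **(E3)** $\nu(Y)\ge N\lambda(Y)$.

The first two are the Gaussian maximum entropy bound and the entropy power inequality (Cover & Thomas, 2006). The third follows by expanding the square in Theorem 2.1 of Bai et al. (2020), which states that $W_2^2(Y,g)\le\mathrm E\|Y\|^2+N-2N\lambda(Y)$.

### A.2 The Potential

In Lemmas 1–3, $X$ is discrete and square-integrable, with entropy $\beta N$ bits. Couple it optimally with $g$, and let $\lambda_x$ be the value of $\lambda$ for the law of $g$ given $X=x$. This law has a bounded density and finite second moment, so its differential entropy is finite.

The mutual information satisfies $I(X;g)\le\beta N\ln2$, and $\mathrm E\ln\lambda_X=-I(X;g)/N$. By Jensen's inequality,
$$\mathrm E\lambda_X\ge2^{-\beta}.\tag{2}$$

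**Lemma 1.** $\nu(X)^2\le N(1-4^{-\beta})\,\mathrm E\|X\|^2$.

*Proof.* By (E1) and (2),
$$\mathrm E\big\|\mathrm E[g\mid X]\big\|^2=N-\mathrm E\,\mathrm{Tr}\,\mathrm{Cov}(g\mid X)\le N-N\,\mathrm E\lambda_X^2\le N(1-4^{-\beta}).$$
Now apply Cauchy–Schwarz to $\nu(X)=\mathrm E\langle X,\mathrm E[g\mid X]\rangle$. ∎

**Lemma 2.** *Let $\xi$ be a standard Gaussian independent of $X$. For every $\rho\in[0,1]$,*
$$\nu(X+\xi)\ge\rho\,\nu(X)+N\sqrt{1-\rho^2+\rho^24^{-\beta}}.$$

*Proof.* Let $g'=\rho g+\sqrt{1-\rho^2}\,\tilde g$, where $\tilde g$ is a standard Gaussian independent of $(X,g)$. Then $g'$ is a standard Gaussian and $\mathrm E\langle X,g'\rangle=\rho\nu(X)$.

By (E2), the law of $g'$ given $X=x$ has $\lambda$ at least $\psi(\lambda_x)$, where $\psi(l)=\sqrt{1-\rho^2+\rho^2l^2}$. By (E3), for each $x$ we can couple this law with a standard Gaussian $\xi$ so that
$$\mathrm E[\langle\xi,g'\rangle\mid X=x]\ge N\psi(\lambda_x).$$
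These countably many couplings define a joint law of $(X,\xi,g')$. The law of $(X,g')$ is unchanged. The law of $\xi$ given $X=x$ is standard Gaussian for every $x$, so $\xi$ is independent of $X$. Hence
$$\nu(X+\xi)\ge\mathrm E\langle X+\xi,g'\rangle\ge\rho\nu(X)+N\,\mathrm E\psi(\lambda_X).$$
Since $\psi$ is convex and nondecreasing on $[0,\infty)$, (2) gives $\mathrm E\psi(\lambda_X)\ge\psi(2^{-\beta})$. ∎

The next lemma handles increments that are not Gaussian.

**Lemma 3.** *Let $Z$ be square-integrable and independent of $X$. Then $\nu(X+Z)\ge\nu(Z)$, and*
$$\nu(X+Z)\ge\nu(X)+\nu(Z)-\sqrt{2\ln2\cdot\beta N\cdot\mathrm E\|Z\|^2}.$$

*Proof.* For the first claim, take an optimal coupling for $Z$ that is independent of $X$.

For the second, take the triple $(X,\xi,g)$ from the proof of Lemma 2 with $\rho=1$. It satisfies
$$\mathrm E\|\xi-g\|^2\le2N(1-2^{-\beta})\le2\ln2\cdot\beta N.$$
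Couple $Z$ optimally with $\xi$, conditionally independently of $(X,g)$ given $\xi$. Then $Z$ is independent of $X$, and
$$\mathrm E\langle X+Z,g\rangle=\nu(X)+\nu(Z)+\mathrm E\langle Z,g-\xi\rangle.$$
Cauchy–Schwarz bounds the last term. ∎

We now account for the coins. If $X$ is a function of inputs and coins, let $\bar\nu(X)$ be the value of $\nu$ for the law of $X$ given the coins, averaged over the coins.

**Observation 1.** *Lemmas 1–3 hold for $\bar\nu$ whenever $\mathrm{Ent}(X\mid\text{coins})\le\beta N$ and the increment is independent of the pair $(X,\text{coins})$.*

To see this, apply each lemma for fixed coins and average. For Lemma 1, use Cauchy–Schwarz and the concavity of $1-4^{-\beta}$. For Lemmas 2 and 3, the right-hand sides are linear in $\nu(X)$, and convex and nonincreasing in $\beta$.

**Lemma 4.** *Let $s<t$, let $X$ be a square-integrable function of $(x_{\le t},\omega_{\le t})$, and let $Y=\mathrm E[X\mid x_{\le t},\omega_{\le s}]$. Then $\bar\nu(X)\ge\bar\nu(Y)$.*

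*Proof.* Fix $\omega_{\le s}$. Couple $g$ optimally with $Y$, and extend this to a coupling of $g$ with the inputs. Draw the later coins independently of $g$ and the inputs. Then $\nu(Y)=\mathrm E\langle Y,g\rangle=\mathrm E\langle X,g\rangle$.

For each value of the later coins, $g$ is still a standard Gaussian. So $\mathrm E\langle X,g\rangle$ is at most the average of $\nu(X)$ over those coins. Finally, average over $\omega_{\le s}$. ∎

### A.3 Proof of Theorem 1

#### A.3.1 The Lower Bound

We show by induction that $\bar\nu(G'_t)\ge N\sqrt{\kappa v_t}$. Lemma 1 then gives $\mathrm E\|G'_t\|^2\ge Nv_t$.

The case $t=0$ is trivial. For the step, let $u=\gamma^2v_{t-1}$. By (1), Lemma 4 and Lemma 2,
$$\frac{\bar\nu(G'_t)}N\ge\frac{\bar\nu(\gamma G'_{t-1}+x_t)}N\ge\rho\sqrt{\kappa u}+\sqrt{1-\kappa\rho^2}\qquad\text{for all }\rho\in[0,1].\tag{3}$$
Recall that $\kappa=a/(a+1)$.

- If $u\le a$, choose $\rho^2=u/(\kappa(u+1))\le1$. The right side of (3) is $\sqrt{u+1}$.
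- If $u\ge a$, choose $\rho=1$. The right side is $\sqrt\kappa\,(\sqrt u+1/\sqrt a)$.

In both cases it equals $\sqrt{\kappa\varphi(u)}=\sqrt{\kappa v_t}$. ∎

#### A.3.2 Correctness of Algorithm 1

*Unbiasedness.* Rotational symmetry gives $\mathrm E[e\mid y]=\mu y/\|y\|$. The rounding is independent of the codebook, so
$$\mathrm E[ke/\mu\mid y]=y,\qquad\mathrm E\big[\|ke/\mu\|^2\mid y\big]\le(\|y\|^2+\tfrac14)/\mu^2.$$
Since $(1-p)\eta+p\kappa\eta=1$, equation (1) holds.

*Second moment.* Let $m_t=\mathrm E\|G'_t\|^2/N$. As $x_t$ is centered and independent of $G'_{t-1}$,
$$m_t\le(1-p)\eta^2\gamma^2m_{t-1}+\frac p{\mu^2}\Big(\kappa^2\eta^2\gamma^2m_{t-1}+\frac1{p^2}+\frac1{4N}\Big).\tag{4}$$
For fixed $s\in(0,1)$, the unit vectors with first coordinate at least $s$ have measure $(1-s^2)^{N/2+o(N)}$. It follows that $\mu^2\to1-4^{-b'}$ as $N\to\infty$.

Substitute $\mu^2=\kappa$, $m_{t-1}=v_{t-1}$ and $1/N=0$ into (4). The right side becomes $\eta u+1/(p\kappa)$.

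- If $u\le a$, then $p=1$ and $\eta=1/\kappa$, which gives $(u+1)/\kappa$.
- If $u>a$, then $\eta u=u+\sqrt{u/a}$ and $1/(p\kappa)=1/a+\sqrt{u/a}$.

Either way the value is $v_t$. The right side of (4) is continuous in these parameters and increasing in $m_{t-1}$. Hence $m_t\le(1+\delta)v_t$ for all $t\le T$, once $b'$ is close enough to $b$ and $N$ is large.

*Memory.* Given the coins, $G'_t$ is determined by the codeword index and the integer $k$ from the most recent requantization. The mean of that integer is at most the sum of $\mathrm E\|y\|$ over all $T$ steps, which is $O(\sqrt N)$ for fixed $T$. A nonnegative integer with this mean has entropy $O(\log N)$. The total is $b'N+O(\log N)\le bN$ for large $N$. ∎

#### A.3.3 Proof of Corollary 1

We have $\sqrt{v_t}=q(\sqrt{v_{t-1}})$ for the continuous function $q(w)=\sqrt{\varphi(\gamma^2w^2)}$. With $u=\gamma^2w^2$, its derivative is $\gamma\sqrt{u/(\kappa(u+1))}\le\gamma$ on the first branch and $\gamma$ on the second. So $q$ is $\gamma$-Lipschitz, and $q(w)\ge\gamma w+1/\sqrt a$, with equality on the second branch. This proves the claim for $\gamma=1$.

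For $\gamma<1$, the map $q$ is a contraction, so $v_t$ converges to the unique fixed point of the recursion. Substitution shows that it is $v=1/(\kappa-\gamma^2)$ if $\gamma\le\kappa$, and $v=\tau^2/a$ if $\gamma\ge\kappa$. The condition $\gamma\le\kappa$ is equivalent to $\tau\le4^b$. The stated formulas are $(1-\gamma^2)v-1$. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Constructing the Network

Let $C$ be the $n\times n$ cyclic shift. Let $\Delta_0,\dots,\Delta_{n-1}$ be the diagonal matrices whose diagonals are the rows of a Hadamard matrix. Define the orthogonal matrices
$$O_t=\Delta_{\lfloor t/n\rfloor\bmod n}\,C^t .$$
If $0<|s-t|<n^2$, then $\langle O_s,O_t\rangle=0$. Indeed, the two matrices have disjoint supports unless $s\equiv t\pmod n$, and in that case they carry different Hadamard rows. Also, $O_tO_{t-1}^\top=\mathrm{diag}(\sigma_t)C$ for some sign vector $\sigma_t$.

Let $B_t\in\mathbb R^{2n\times n}$ have $i$-th column $e_i$ if $\sigma_{t,i}=1$, and $e_{n+i}$ otherwise. Let $J=(I\;\;I)\in\mathbb R^{n\times2n}$, so that $JB_t=I$. The network starts at $h_0=0$ and is
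$$h_t=\mathrm{ReLU}(Wh_{t-1}+Ux_t+Vy_t),\qquad W=\gamma\begin{pmatrix}C&C\\-C&-C\end{pmatrix},\quad U=0,\quad V=I.$$
All three matrices are learnable, and we differentiate at these values.

The inputs $x_t\in\{\pm1\}^n$ are independent and uniform. The inputs $y_t\in\mathbb R^{2n}$ are deterministic. They are chosen so that the preactivation equals $1/\tau$ on the $n$ units selected by $B_t$ and $-1/\tau$ on the others. Then $h_t=B_t\mathbf 1/\tau$, the entries of $y_t$ are at most $2/\tau$ in absolute value, and ReLU is differentiable at every point visited. We obtain
$$D_t=B_tB_t^\top,\qquad H_t=D_tW=\gamma B_tO_tO_{t-1}^\top J.\tag{5}$$
Thus $H_t\cdots H_{s+1}=\gamma^{t-s}B_tO_tO_s^\top J$, which has the stated norm. With $\hat h_s=(h_{s-1},x_s,y_s)$,
$$G_t=\sum_{s\le t}\gamma^{t-s}\,\hat h_s\otimes B_tO_tO_s^\top B_s^\top.\tag{6}$$

Put $w_t=\gamma^{T-t}$ and $L=\lceil\tau/2\rceil$. Then $\sum_{t\le T}w_t\le\tau$. By Bernoulli's inequality, $w_t\in[\frac12,1]$ during the last $L$ steps.

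The $x$-coordinates of $\hat h_s$ contribute $n^2\sum_tw_t^2$ to $\mathrm E\|G_T\|^2$. The remaining coordinates of $\hat h_s$ have norm at most $3\sqrt n/\tau$, so by the triangle inequality they contribute at most $9n^2$. Therefore
$$n^2\tau/8\le\mathrm E\|G_T\|^2\le10n^2\tau,\qquad\|F_t\|^2\le10n^2.\tag{7}$$

#### A.4.2 Reducing the Problem to a Running Sum

Let $u^x$ denote the $x$-coordinates of a row vector $u$. Define linear maps $\Phi_t$ by
$$\Phi_t(u\otimes A)=w_t\,u^x\otimes O_t^\top JAJ^\top/\sqrt n.$$
By (5), $\Phi_t(H_tG)=\Phi_{t-1}(G)$ for every $G$. Also $\Phi_t(F_t)=w_tx_t\otimes o_t$, where $o_t=O_t^\top/\sqrt n$ and $x_t$ is read as a row. Any $n^2$ consecutive $o_t$ are orthonormal.

Set $X_t=\Phi_t(G'_t)$. Iterating (1) over a window $(s,t]$ gives
$$\mathrm E[X_t\mid x_{\le t},\omega_{\le s}]=X_s+Z,\qquad Z=\sum_{j=s+1}^tw_j\,x_j\otimes o_j.\tag{8}$$
Here $Z$ is centered and independent of $(X_s,\omega_{\le s})$. Since $\|\Phi_T(G)\|^2\le4\|G\|^2/n$, (7) yields
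$$1+R_T\ge\frac{\mathrm E\|X_T\|^2}{40n\tau}.\tag{9}$$
For a window length $K\le L$, we use $\lfloor L/K\rfloor\ge L/(2K)$ consecutive windows ending at $T$.

#### A.4.3 Arbitrary Formats

Take $K=\min\{L,n^2\}$. In each window, $Z$ consists of $nK$ independent signs on an orthonormal system, with weights in $[\frac12,1]$. Thus $\mathrm E\|Z\|^2\le nK$. Taking these signs to be those of the corresponding Gaussian coordinates shows that
$$\nu(Z)\ge\tfrac12\sqrt{2/\pi}\,nK\ge0.39\,nK.$$

If $L\le n^2$, there is one window. Lemma 4 and the first claim of Lemma 3 give $\bar\nu(X_T)\ge0.39\,nL$.

Otherwise $K=n^2$. Each $X_s$ has conditional entropy at most $S\le n^3/20$. By (8) and Lemmas 3 and 4, each window increases $\bar\nu$ by at least
$$\big(0.39-\sqrt{(\ln2)/10}\big)n^3\ge n^3/8.$$

In both cases $\bar\nu(X_T)\ge nL/16\ge n\tau/32$. Lemma 1, together with $1-4^{-\beta}\le2\beta\ln2$, gives
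$$\mathrm E\|X_T\|^2\ge\frac{(n\tau/32)^2}{2S\ln2}.$$
Part (a) now follows from (9).

#### A.4.4 Low-Rank Formats

Here the nuclear norm $\|\cdot\|_*$ takes the place of $\nu$. Let $X$ have rank at most $r$ and compact SVD $X=U_0\Sigma V_0^\top$. Put $P=I-U_0U_0^\top$ and $P'=I-V_0V_0^\top$.

If $Q$ is the partial isometry in the polar decomposition of $PZP'$, then $\|U_0V_0^\top+Q\|_{\rm op}\le1$. Pairing this matrix with $X+Z$ gives the standard subgradient inequality
$$\|X+Z\|_*\ge\|X\|_*+\langle U_0V_0^\top,Z\rangle+\|PZP'\|_*.$$
Apply it to $X=X_s$ in (8). The middle term has mean zero, so Jensen's inequality yields
$$\mathrm E\|X_t\|_*\ge\mathrm E\|X_s\|_*+\mathrm E\|PZP'\|_*.\tag{10}$$
We also use that $\mathrm E\|X_T\|^2\ge(\mathrm E\|X_T\|_*)^2/r$ when $X_T$ has rank at most $r$.

*Part (b).* Rearrange each $u\otimes A$ as $u^\top\mathrm{vec}(A)^\top$, so that every $X_t$ has rank at most $r$. If $L<2r$, the claim is trivial for $c\le1/4$. Otherwise take $K=2r\le n$, and let $s_i$ be the singular values of $PZP'$. Conditioning on $P$ and $P'$ gives
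$$\mathrm E\sum_is_i^2=\mathrm E\sum_jw_j^2\,\mathrm{Tr}(P)\,\|P'\mathrm{vec}(o_j)\|^2\ge\tfrac14(n-r)(K-r)\ge nr/8.$$
The $s_i$ are bounded by the singular values of the $n\times K$ sign matrix with columns $x_j$. Hence
$$\mathrm E\sum_is_i^4\le nK(n+K-1)\le4n^2r.$$
Hölder's inequality now gives
$$\mathrm E\sum_is_i\ge\frac{(nr/8)^{3/2}}{(4n^2r)^{1/2}}\ge\frac{r\sqrt n}{46}.$$
Summing (10) over at least $\tau/(8r)$ windows, we get $\mathrm E\|X_T\|_*\ge\tau\sqrt n/368$. Part (b) follows from (9).

*Part (c).* Without rearrangement, $\Phi_t$ multiplies on the left and right by fixed matrices, so $X_t$ has rank at most $r$. Take $K=1$. Then $Z$ has $n$ singular values equal to $w_t\ge\frac12$, and $Z-PZP'$ has rank at most $2r$. By interlacing, $\|PZP'\|_*\ge(n-2r)/2\ge n/4$. Thus $\mathrm E\|X_T\|_*\ge n\tau/8$, and part (c) follows from (9).

#### A.4.5 The Upper Bounds

*Arbitrary formats.* Let $\pi_{s,t}=\min\{1,S\gamma^{t-s}/(n\tau)\}$. Independently for each $s$, admit the $s$-th term of (6) with probability $\pi_{s,s}$. At each later step $t$, retain it with probability $\pi_{s,t}/\pi_{s,t-1}$. Weight each surviving term by $1/\pi_{s,t}$. This approximator is stepwise unbiased.

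Given the coins, its output is determined by the surviving inputs $x_s$. It therefore uses at most $n\sum_s\pi_{s,t}\le S$ bits. By (6) and (7), its variance is at most
$$10n^2\sum_s(\pi_{s,T}^{-1}-1)w_s^2\le10n^3\tau^2/S.$$
Hence $R_T\le80n\tau/S$.

*OK.* We use three properties from Benzing et al. (2019, Theorem 1 and Algorithms 2–3). A step of OK has minimum variance among unbiased $r$-Kronecker-Sums. It keeps the matrix factors in the span of those it receives. It preserves the sum of the singular values of the rearranged matrix, because it replaces the smallest ones by equal values with the same sum.

By (5), the matrix factors at time $t$ have their columns in the range of $B_t$. On that range, $H_{t+1}$ is $\gamma$ times an isometry. The rearranged matrix $H_tG'_{t-1}+F_t$ therefore has nuclear norm at most $\sqrt{10}\,n\tau$. Its singular values $d_1\ge\dots\ge d_{r+1}$ satisfy
$$d_r\le\sqrt{10}\,n\tau/r,\qquad d_{r+1}\le\|F_t\|\le\sqrt{10}\,n.$$
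Mixing the last two singular components with one random sign has variance $2d_rd_{r+1}\le20n^2\tau/r$, and OK does at least as well. By (1), the errors of different steps are uncorrelated. The total variance is thus at most
$$\sum_tw_t^2\cdot20n^2\tau/r\le20n^2\tau^2/r.$$
With (7), this gives $R_T\le160\tau/r$. ∎
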